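# Predictive convergence and exchangeability for random graphs and arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the predictive distributions of a random sequence form a martingale, then they converge, the empirical distributions have the same limit, and stationarity implies exchangeability. These facts allow Bayesian inference to start from a predictive rule instead of a prior. We prove their counterpart for random graphs and for arrays of any dimension $d$. The assumption is that, given the past, all lists of $2d-1$ future units are identically distributed. Then the predictive distributions of any number of future units, and the empirical distributions, converge almost surely to the same Aldous–Hoover law, and the array is exchangeable if and only if it is stationary. An asymptotic version of the assumption is necessary and sufficient for the predictive convergence. The number $2d-1$ cannot be lowered. For finite alphabets, $2d$ is the smallest number of units that guarantees a universal rate of convergence.

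## 1. Introduction

In the predictive approach to Bayesian statistics one specifies how future observations are forecast, and obtains the model and the prior as consequences. Fortini and Petrone [12] give a broad review. For a sequence $(X_n)_{n\ge1}$, a simple condition makes the approach work. The sequence is *conditionally identically distributed* (c.i.d.) if all future observations have the same law given the past. Kallenberg [17] showed that a stationary c.i.d. sequence is exchangeable. Berti, Pratelli and Rigo [5] showed that, without stationarity, the predictive and empirical distributions still converge to a common random limit. This limit serves as the statistical model, and its conditional law as the posterior. Quasi-Bayes recursions [11] and martingale posteriors [10] rest on this result. There are extensions to several samples [13] and to approximate martingales [4].

For networks and other arrays, exchangeable laws are described by the theorem of Aldous [1] and Hoover [15], and their empirical distributions are well understood [18, 8]. The predictive side has remained open. Fortini and Petrone ([12], Section 4.4) point out that no theorem relates the Aldous–Hoover representation to limits of predictive distributions, apart from unpublished work on a subclass of exchangeable arrays, which we have not seen. Behind this lies a larger question. *Which condition on a predictive rule for a growing network ensures that the rule implies a graphon, and hence a prior and a posterior?* This paper answers both questions.

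### 1.1. Main ideas and paper overview

Let the vertices of a random graph arrive one at a time. Suppose that, given the graph on the first $n$ vertices, the links of three later vertices, to each other and to the first $n$, have a law that does not depend on which three are taken or on their order. We prove that:

- the graph converges almost surely to a random graphon;
- the forecasts for any number of future vertices converge to sampling from that graphon;
- the graph is exchangeable if and only if it is stationary.

All three statements fail if the assumption is made for two vertices only. With four vertices, subgraph frequencies converge at a universal polynomial rate, while with three there is no universal rate. In dimension $d$ the two thresholds are $2d-1$ and $2d$.

The difficulty is that martingale convergence only gives a limit for the forecasts of three vertices. A graphon is not determined by its subgraphs of any fixed size. Moreover, a vertex may carry features that are invisible on arrival and show only in its later links, which cannot happen in a sequence. We take as the type of a vertex its links to the remote past, and prove that no other feature survives in the limit.

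Using the links to an infinite set of other units as a latent variable is the idea behind Aldous's proof of the representation; see [2, 3, 19]. We also use the box inequality from the theory of quasirandomness [7, 14]. Dodos, Tyros and Valettas [9] show that box independence propagates in approximately spreadable arrays, and Ivanoff and Weber [16] study planar martingales associated with conditional spreadability. Our arrays need not be spreadable, and the assumption concerns a bounded number of future units.

Section 2 gives the convergence theorems and the characterization of exchangeability. Section 3 establishes the two thresholds. Section 4 discusses how to check the assumption for a given rule. Proofs are in the Supplement at the end of the paper.

### 1.2. Preliminaries and notation

Fix $d\ge1$ and a compact metric space $\mathbb X$. An *array* on a countable set $V$ of *units* is an element of $\mathbb X^{V^d}$. Spaces of arrays have the product topology, and convergence of probability measures is weak convergence. We write $[n]=\{1,\dots,n\}$ and $Qf=\int f\,dQ$.

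Let $X$ be a random array on $\mathbb N$, and let $(\mathcal G_n)_{n\ge0}$ be a filtration such that the restriction of $X$ to $[n]$ is $\mathcal G_n$-measurable. Sequences correspond to $d=1$, and graphs to symmetric binary arrays with $d=2$ and zero diagonal. The array is *exchangeable* if its law is invariant under finite permutations of the units (joint exchangeability). It is *stationary* if the shifted arrays $[X_{n+i_1,\dots,n+i_d}]$ all have the law of $X$. It is *asymptotically exchangeable* if they converge in distribution to an exchangeable array.

A *list* is a tuple of distinct units, in any order. We write $J>n$ if every unit of $J$ exceeds $n$, and $K<J$ if every unit of $J$ exceeds every unit of $K$.

To compare forecasts made at different times, we introduce a set $\mathbb N^*=\{1^*,2^*,\dots\}$ of *new* units, and call the units of $\mathbb N$ *old*. Let $\mathbb S_k$ be the space of arrays on $\mathbb N\cup\{1^*,\dots,k^*\}$, for $k\le\infty$. For $J=(j_1,\dots,j_k)\in\mathbb N^k$, let $X[J]\in\mathbb S_k$ be obtained from $X$ by reading $l^*$ as $j_l$. Let $X_m[J]$ be its restriction to $[m]\cup\{1^*,\dots,k^*\}$. For a graph, $X_m[a,b]$ is the subgraph induced by $1,\dots,m,a,b$.

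A function on $\mathbb S_k$ is *local* if it involves finitely many old units. Local continuous functions are dense in the continuous ones. Functions on $\mathbb S_k$ are also regarded as functions on $\mathbb S_\infty$. The predictive and empirical distributions are defined by
$$
P_n^Jf=E\big(f(X[J])\mid\mathcal G_n\big),\qquad \hat F_nf=\frac1{n^k}\sum_{J\in[n]^k}f(X[J]),
$$
for $f$ on $\mathbb S_k$. Thus $\hat F_n$ is a random probability measure on $\mathbb S_\infty$. We use regular versions of all conditional laws.

## 2. Prediction and exchangeability for arrays

### 2.1. Conditionally identically distributed arrays

**Definition 2.1.** $X$ is *c.i.d. of order $r$* if, for every $n\ge0$, the conditional law of $X_n[J]$ given $\mathcal G_n$ is the same for all lists $J>n$ of length $r$.

For $d=r=1$ this is the usual c.i.d. property. Each order implies the lower ones. An exchangeable array is c.i.d. of every order in its natural filtration. We will also need an asymptotic form of the property.

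**Definition 2.2.** $X$ is *asymptotically c.i.d. of order $r$* if, for every $k\ge0$ and every continuous $f$ on $\mathbb S_{k+r}$,
$$
\delta_n(f)\equiv\sup\big|P_n^{(K,J)}f-P_n^{(K,J')}f\big|\longrightarrow0,\qquad\mathbb P\text{-a.s.}
$$
The supremum is over lists $K,J,J'>n$ of lengths $k,r,r$, with $K<J$ and $K<J'$.

If $X$ is c.i.d. of order $r$ and $f$ involves only old units in $[n]$, then $\delta_n(f)=0$, as one sees by conditioning at the last unit of $K$. Hence Definition 2.1 implies Definition 2.2.

### 2.2. Prediction, frequency and the Aldous–Hoover limit

We first describe the limits. For a finite set $A$ of new units, the *block* $T_A$ of an array in $\mathbb S_\infty$ consists of the entries whose indices include every unit of $A$ and no other new unit. Blocks with $|A|>d$ are empty. For a graph, $T_\emptyset$ is the graph on the old vertices, $T_{\{a\}}$ gives the links of $a$ to them, and $T_{\{a,b\}}$ is the link between $a$ and $b$.

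**Definition 2.3.** A probability measure on $\mathbb S_\infty$ is an *Aldous–Hoover law* if it is invariant under finite permutations of the new units and, for every finite nonempty $A\subset\mathbb N^*$, the block $T_A$ is conditionally independent of $(T_{A'})_{A'\not\supseteq A}$ given $(T_{A'})_{A'\subsetneq A}$.

Under such a law the blocks can be generated one at a time, in any order compatible with inclusion. Each $T_A$ is drawn from a kernel $\kappa_{|A|}$ that depends only on the blocks of the proper subsets of $A$. In particular, the law is determined by its marginal on $\mathbb S_d$. This is the Aldous–Hoover representation written with kernels in place of uniform variables; see [3].

**Theorem 2.4** (Predictive Aldous–Hoover theorem). *The following are equivalent:*

i) *$X$ is asymptotically c.i.d. of order $2d-1$;*

ii) *there is a random probability measure $\tilde F$ on $\mathbb S_\infty$ such that, $\mathbb P$-a.s., for every finite $k$ and every continuous $f$ on $\mathbb S_k$,*
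$$
\sup_{J>n}\big|P_n^Jf-\tilde Ff\big|\longrightarrow0,\tag{2.1}
$$
*where $J$ ranges over lists of length $k$.*

*When they hold, $\tilde F$ is $\mathbb P$-a.s. an Aldous–Hoover law under which $T_\emptyset$ equals the realized array $X$. Moreover, $\hat F_n\to\tilde F$ in probability, and $X$ is asymptotically exchangeable.*

Under the exact property, the frequencies converge almost surely.

**Theorem 2.5** (Law of large numbers for c.i.d. arrays). *If $X$ is c.i.d. of order $2d-1$, then the conclusions of Theorem 2.4 hold and $\hat F_n\to\tilde F$, $\mathbb P$-a.s.*

For $d=1$ these theorems correspond to Lemma 8.2 of [2] and to the convergence results of [5]. As for sequences, $\tilde F$ plays the role of the model, its law is the implied prior, and its conditional law given $\mathcal G_n$ is the posterior.

*Remark.* Theorem 2.5 holds for any Polish space $\mathbb X$, with bounded continuous test functions. So do Corollary 2.7, Theorem 2.8 and Corollary 2.9 below.

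**Example 2.6** (*The predictive graphon*). Let $X$ be a graph that is c.i.d. of order three. The block $T_{\{a\}}$ is a point of $\{0,1\}^{\mathbb N}$, which we call the type of $a$. Under $\tilde F$ the types are i.i.d. with a law $\tilde\mu$. Given the types, links are independent, and vertices of types $s,t$ are linked with probability $\tilde W(s,t)$. Both objects are limits of forecasts. By (2.1), $\tilde\mu$ is the limit of the predictive law of the row $(X_{n+1,i})_{i\ge1}$. By (2.1) and martingale convergence in $m$, for $\tilde\mu\otimes\tilde\mu$-almost all $(s,t)$,
$$
\tilde W(s,t)=\lim_m\lim_n\mathbb P\big(X_{n+1,n+2}=1\mid\mathcal G_n,\ X_{n+1,i}=s_i,\ X_{n+2,i}=t_i,\ i\le m\big).
$$
Theorem 2.5 shows that the observed graphs converge almost surely, in the sense of Lovász and Szegedy [20], to the graphon $(\tilde\mu,\tilde W)$. This pair is a function of the observations, so it involves no choice of a latent parametrization. $\square$

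For exchangeable arrays, the limit can be expressed through the usual latent variables. Every such array has a coding
$$
X_{i_1,\dots,i_d}=H\big((U_{\{i_l:\,l\in\Lambda\}})_{\Lambda\subseteq[d]}\big),\tag{2.2}
$$
where $H$ is measurable and the $U_S$, $S\subset\mathbb N$, $|S|\le d$, are i.i.d. uniform ([19], Chapter 7). Extend $X$ to an array $Z$ on $\mathbb N\cup\mathbb N^*$ by the same formula, with fresh uniform variables for the sets that contain a new unit.

**Corollary 2.7.** *Let $X$ be given by (2.2), with its natural filtration. Then the predictive and empirical distributions converge $\mathbb P$-a.s. to the conditional law of $Z$ given $(U_S)_{S\subset\mathbb N}$. The same holds for a separately exchangeable array coded as $X_{i,j}=H(U,U_i,V_j,U_{i,j})$.*

Informally, one ends up predicting as if the global, row and column effects of the old units were known. This is the relation between representation and prediction asked for in [12].

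### 2.3. Predictive characterization of exchangeability

The next result extends Kallenberg's characterization ([17], Proposition 2.1) to arrays.

**Theorem 2.8.** *With the natural filtration, the following are equivalent:*

i) *$X$ is exchangeable;*

ii) *$X$ is stationary and c.i.d. of order $2d-1$;*

iii) *$X$ is stationary and, for every $n\ge2d$, the law of its restriction to $[n]$ is invariant under permutations of the last $2d$ units.*

Thus a stationary random graph is exchangeable as soon as, at each time, its four most recent vertices can be permuted. There is a version for matrices whose rows and columns are different kinds of units.

**Corollary 2.9.** *A random matrix $[X_{i,j}]_{i,j\ge1}$ is separately exchangeable if and only if the following conditions hold:*

i) *its law is unchanged by deleting the first row, and by deleting the first column;*

ii) *for all $m,n,p,q\ge0$ with $p+q=3$, the submatrix with rows $(1,\dots,m,I)$ and columns $(1,\dots,n,J)$ has the same law for all lists $I>m$ of length $p$ and $J>n$ of length $q$.*

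## 3. How many future units are needed

Since a link involves two vertices, one might expect order two to be enough for graphs.

**Example 3.1** (*A feature that shows only later*). On arrival, each vertex tosses a fair coin and accordingly links to all later vertices or to none. Given the past, two future vertices have the same links to the earlier vertices, and the link between them is a fresh coin toss. So the graph is stationary and c.i.d. of order two. It is not exchangeable, because $X_{1,2}=X_{1,3}$ while $X_{1,3}$ and $X_{2,3}$ are independent. $\square$

If this mechanism is switched on and off over time, convergence fails as well. The same happens in every dimension.

**Theorem 3.2.** *Let $d\ge2$. Among the symmetric binary arrays that are c.i.d. of order $2d-2$:*

i) *there is one that is stationary and not exchangeable;*

ii) *there is one that is not asymptotically exchangeable, and for which neither $\hat F_n$ nor $P_n^{(n+1,\dots,n+2d-1)}$ converges, even in distribution.*

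One more unit than in Theorem 2.5 makes the convergence quantitative.

**Theorem 3.3.** *Let $\mathbb X$ be finite, with at least two points.*

i) *If $X$ is c.i.d. of order $2d$, and $f$ is a function on $\mathbb S_k$ with $|f|\le1$ that involves only old units in $[m]$, then*
$$
E\big|\hat F_nf-\tilde Ff\big|\le c\,n^{-1/2^d},
$$
*where $c$ depends only on $d,k,m$ and $|\mathbb X|$.*

ii) *There is a function $f$ of $2d$ new units for which the supremum of $E|\hat F_nf-\tilde Ff|$, over all arrays that are c.i.d. of order $2d-1$, stays bounded away from zero as $n\to\infty$.*

For graphs, a condition on four future vertices thus gives the rate $n^{-1/4}$ for the frequency of every fixed subgraph, whatever its size and whatever the limiting graphon.

## 4. Predictive constructions

Definition 2.1 involves units arbitrarily far in the future, but it can be checked one step at a time. Let $q_n^J$ be the conditional law of $X_n[J]$ given $\mathcal G_n$. Let $\varepsilon_n$ be the largest total variation distance between $q_n^{(n+1,\dots,n+r)}$ and $q_n^J$, where $J$ is either a permutation of $(n+1,\dots,n+r)$ or the list $(n+2,\dots,n+r+1)$. Thus $\varepsilon_n=0$ means that the forecast of the next $r$ units is symmetric and has the martingale property at time $n$.

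**Proposition 4.1.** *$X$ is c.i.d. of order $r$ if and only if $\varepsilon_n=0$ a.s. for every $n$. If $\sum_nE\varepsilon_n<\infty$, then $X$ is asymptotically c.i.d. of order $r$.*

**Example 4.2** (*Bayesian updating with changes of model*). Many recursive algorithms alternate a Bayes update with a simplification of the model. Suppose that at time $n$ a forecaster holds a $\mathcal G_n$-measurable law $M_n$ for the whole array. It agrees with the observations on $[n]$ and is invariant under finite permutations of the later units. The entries brought by unit $n+1$ are drawn from $M_n$, and conditioning on them gives a law $M_n'$. The forecaster then replaces $M_n'$ by some $M_{n+1}$, which may have different latent variables and a different prior.

Let $\eta_n$ be the total variation distance between the marginals of $M_n'$ and $M_{n+1}$ on $[n+1+r]$. For $1\le k\le r+1$, the actual conditional law given $\mathcal G_n$ of the array on $[n+k]$ is within $E(\eta_n+\dots+\eta_{n+k-2}\mid\mathcal G_n)$ of its law under $M_n$. Indeed, the two laws agree for $k=1$, and the step from $k$ to $k+1$ follows by conditioning on $\mathcal G_{n+1}$. The symmetry of $M_n$ then gives
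$$
\varepsilon_n\le2E(\eta_n+\dots+\eta_{n+r-1}\mid\mathcal G_n).
$$
Take $r=2d-1$. Theorem 2.4 applies if $\sum_nE\eta_n<\infty$, and Theorem 2.5 applies if all the $\eta_n$ vanish. So a network model may be changed at every step, and a limiting graphon still exists, provided each change preserves the forecast for the next three vertices. $\square$

Theorem 2.5 also justifies predictive resampling [11, 10] for networks. Starting from the observed graph, one simulates further vertices from a rule that is c.i.d. of order three. The subgraph frequencies of the simulated graph converge to a draw from their posterior distribution.

## 5. Final remarks

The results concern dense limits: a sparse graph converges to the zero graphon, and it would be interesting to find the corresponding thresholds for sparse limits. We do not know the best exponent in Theorem 3.3 for $d\ge2$. Finally, all statements are under the law $\mathbb P$ defined by the predictive rule. They show that a posterior exists and can be simulated, and leave its frequentist calibration as a separate question.

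## Supplement

### A1. Preliminary results

Blocks and Aldous–Hoover laws make sense with any countable set $C$ of old units in place of $\mathbb N$. For an array $Z$ with old and new units, and a tuple $A$ of $j$ new units, $Z[A]$ denotes the array on $C\cup\{1^*,\dots,j^*\}$ obtained by reading $l^*$ as the $l$th unit of $A$. We write $\partial Z[A]$ for $Z[A]$ with the block of $\{1^*,\dots,j^*\}$ removed.

Given tuples $A^0=(a_1^0,\dots,a_j^0)$ and $A^1=(a_1^1,\dots,a_j^1)$, the *faces* are $A^\sigma=(a_1^{\sigma_1},\dots,a_j^{\sigma_j})$, for $\sigma\in\{0,1\}^j$. If the $2j$ units are distinct, we call
$$
E\prod_\sigma R(Z[A^\sigma])
$$
an *octahedral moment* of the function $R$. We write $\operatorname{av}$ for a uniform average.

We recall the box inequality, which follows from $j$ applications of the Cauchy–Schwarz inequality (see [14]). Let $G,g_1,\dots,g_j$ be real functions on a finite product $B_1\times\dots\times B_j$, where $|g_i|\le1$ and $g_i$ does not depend on the $i$th coordinate. Then
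$$
\Big|\operatorname{av}_A\,G(A)\prod_ig_i(A)\Big|^{2^j}\le\operatorname{av}_{A^0,A^1}\prod_\sigma G(A^\sigma).\tag{A1}
$$

**Lemma A1.1.** *Let the law of $Z$ be invariant under finite permutations of its infinitely many new units. Let $A=(a_1,\dots,a_j)$ be a list of new units, and let $R$ be bounded and measurable. The octahedral moment of $R$ vanishes if and only if*
$$
E\big(R(Z[A])\mid T_{A'},\,A'\not\supseteq A\big)=0.
$$

*Proof.* Every face other than $A^0$ misses a unit of $A^0$, which gives the "if" part.

For the converse, a monotone class argument reduces us to showing that $E(R(Z[A])\prod_ig_i)=0$. Here $|g_i|\le1$ and $g_i$ is a function of $Z[M,A\setminus a_i]$, for a finite list $M$ disjoint from $A$. Take disjoint sets $B_1,\dots,B_j$ of $N$ new units outside $M$. By invariance, the expectation is unchanged if we average over $A\in B_1\times\dots\times B_j$. By Jensen's inequality and (A1), its $2^j$th power is at most $\operatorname{av}_{A^0,A^1}E\prod_\sigma R(Z[A^\sigma])$. The terms with $2j$ distinct units vanish, and the others form a fraction at most $j/N$. Let $N\to\infty$. $\square$

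**Lemma A1.2.** *An Aldous–Hoover law remains an Aldous–Hoover law when a finite set $K$ of new units is regarded as old.*

*Proof.* Let $A$ be a finite nonempty set of new units disjoint from $K$, and let $V\supseteq A\cup K$ be finite. Generate first the blocks $T_S$ with $S\subseteq V$ and $S\not\supseteq A$, in order of size. Then generate those with $A\subseteq S\subseteq A\cup K$, in order of size. This order is compatible with inclusion.

The kernels used for the second group involve only subsets of $A\cup K$. Hence the conditional law of the second group given the first depends only on the $T_S$ with $S\subseteq A\cup K$ and $S\not\supseteq A$. Once $K$ is regarded as old, the second group is the block of $A$, and these $T_S$ form the blocks of the proper subsets of $A$. Let $V$ increase to $\mathbb N^*$. $\square$

The next lemma shows that certain averages hardly depend on the period over which they are taken.

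**Lemma A1.3.** *Let $X$ be c.i.d. of order $2p$, with $p\ge0$. For $D\in\mathbb N^k$ let*
$$
F(D)=\prod_{S\subseteq[k],\,|S|\le p}\varphi_S(X_m[D_S]),
$$
*where $D_S$ is the subtuple indexed by $S$ and the $\varphi_S$ are measurable with $|\varphi_S|\le1$. Let $B_i,B_i'$, $i\le k$, be finite subsets of $(m+pL,\infty)$ with at least $L\ge1$ elements each. Then*
$$
E\Big|\operatorname{av}_{B_1\times\dots\times B_k}F-\operatorname{av}_{B_1'\times\dots\times B_k'}F\Big|=O(L^{-2^{-p}}),
$$
*with a constant that depends only on $p$ and $k$.*

*Proof.* We prove a more general statement by downward induction on $s=p,\dots,0$. Let $I$ be a list of $2s$ units, and let
$$
F(I,D)=\prod_{|S|\le p-s}\varphi_S(X_m[I,D_S]).
$$
The claim is that, if $I$ and all the sets lie beyond $m+(p-s)L$, then the expected absolute difference of the two averages over $D$ is $O(L^{-2^{s-p}})$. The lemma is the case $s=0$.

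For $s=p$ the function does not depend on $D$, and the difference is zero.

Let $s<p$. It is enough to change one set at a time, say $B_1$ into $B_1'$. Write $D=(u,D')$, and let $F_1$ be the product of the factors with $1\in S$. The absolute difference is at most $\operatorname{av}_{D'}|\operatorname{av}_{u\in B_1}F_1-\operatorname{av}_{u\in B_1'}F_1|$. By the Cauchy–Schwarz inequality, the square of its expectation is at most
$$
\Phi(B_1,B_1)-2\Phi(B_1,B_1')+\Phi(B_1',B_1'),
$$
where
$$
\Phi(B,B')=\operatorname{av}_{u\in B,\,v\in B'}\,E\,\operatorname{av}_{D'}F_1(I,u,D')F_1(I,v,D').
$$
Except for a fraction $O(1/L)$ of the pairs $(u,v)$, the tuple $(I,u,v)$ is a list. The product $F_1(I,u,D')F_1(I,v,D')$ then has the form required at level $s+1$. By induction, at a cost $O(L^{-2^{s+1-p}})$, we may let every coordinate of $D'$ range over the interval $(m+(p-s-1)L,\ m+(p-s)L]$.

After this replacement, the inner average is a fixed function of $X_{m+(p-s)L}[I,u,v]$. Its expectation does not depend on $(u,v)$, because $2s+2\le2p$. So the three terms cancel up to $O(L^{-2^{s+1-p}})$. Taking the square root proves the claim. $\square$

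### A2. Proofs for Section 2

The main step is a rigidity property of the possible limits of the forecasts. The new units are ordered by $1^*<2^*<\cdots$. For a probability measure $\nu$ on $\mathbb S_d$ and a function $R$ on $\mathbb S_j$, $j\le d$, we write $E_\nu(R\mid\partial)$ for the conditional expectation of $R$ given the blocks of the proper subsets of $\{1^*,\dots,j^*\}$.

**Lemma A2.1.** *Let $Y$ be a random element of $\mathbb S_\infty$, and let $\nu$ be a probability measure on $\mathbb S_d$. Suppose that, for all lists of new units with $K<J$ and $K<J'$, where $K$ may be empty:*

a) *$Y[K,J]$ and $Y[K,J']$ have the same law if $|J|=|J'|\le2d-1$;*

b) *$Y[J]\sim\nu$ if $|J|=d$;*

c) *if $1\le|J|\le d$, and $R$ is bounded and measurable with $E_\nu(R\mid\partial)=0$, then*
$$
E\big(R(Y[J])\mid T_{A'},\ A'\subseteq K\cup J,\ A'\not\supseteq J\big)=0.
$$

*Then the law of $Y$ is an Aldous–Hoover law. In particular, it is determined by $\nu$.*

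*Proof.* *Step 1: octahedral moments.* Let $j\le d$, and let $R$ on $\mathbb S_j$ satisfy $E_\nu(R\mid\partial)=0$. Take any $2j$ distinct new units, and let $u$ be the smallest. Some face $J$ does not contain $u$. There are $2j-1\le2d-1$ units after $u$, so by a) we may assume that the units of $J$ come last. Every other face misses a unit of $J$. By c), the octahedral moment of $R$ on these $2j$ units is zero.

*Step 2: randomly chosen units.* Let $J_N$ be an infinite i.i.d. sequence, uniform on $\{1^*,\dots,N^*\}$ and independent of $Y$. Let $Z$ be a limit in distribution of $Y[J_N]$ along a subsequence. Its law is invariant under permutations of the new units, and its marginal on $\mathbb S_d$ is $\nu$.

The octahedral moments of Step 1 vanish for $Z$ too. Indeed, all faces have the same law, a marginal of $\nu$, under both $Y$ and $Z$. So we can pass to the limit after approximating $R$ in $L^1(\nu)$ by uniformly bounded continuous functions.

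Apply Lemma A1.1 to $R=\varphi-E_\nu(\varphi\mid\partial)$, for bounded measurable $\varphi$. It shows that $Z$ has an Aldous–Hoover law $Q$. This law is determined by $\nu$, so by compactness the law of $Y[J_N]$ converges to $Q$.

*Step 3: fixed units.* We prove by induction on $m$ that the law of $Y[K,J_N]$ converges to $Q$ for every increasing list $K$ of length $m$. Taking $K=(1^*,\dots,m^*)$ then gives $Y\sim Q$. The case $m=0$ is Step 2.

Let $K=(K',a)$ have length $m\ge1$. Let $Z$ be a subsequential limit in distribution of $Y[K,J_N]$, and let $\bar Z\sim Q$. In both arrays regard $C=\mathbb N\cup\{1^*,\dots,m^*\}$ as the set of old units. Both laws are invariant under permutations of the remaining units. We have two further facts.

(α) *$Z$ and $\bar Z$ have the same law on $C$ together with $2d-2$ new units.* By a), $Y[K',J']$ has the same law for all lists $J'>K'$ of length $2d-1$, including those that begin with $a$. By the induction hypothesis for $K'$, this common law is a marginal of $Q$.

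(β) *$Z$ and $\bar Z$ both have law $Q$ when $1^*,\dots,m^*$ are deleted.* This is Step 2.

Fix a list $A$ of $j$ new units and a bounded measurable function $\varphi$ of the block $T_A$, taken relative to $C$.

If $j\le d-1$, let $\psi$ be a version of the conditional expectation of $\varphi$ under $\bar Z$, given the blocks of the proper subsets of $A$. By Lemmas A1.2 and A1.1, the octahedral moment of $\varphi-\psi$ vanishes under $\bar Z$. It involves $2j\le2d-2$ new units, so by (α) it vanishes under $Z$.

If $j=d$, the entries of $T_A$ have all their indices in $A$, so this block is the same relative to $C$ and to $\mathbb N$. Take $\psi=E_\nu(\varphi\mid\partial)$. Then $\varphi-\psi$ does not involve $1^*,\dots,m^*$. By (β), its octahedral moment vanishes under both $Z$ and $\bar Z$.

In either case, Lemma A1.1 with old units $C$ gives
$$
E(\varphi\mid T_{A'},\,A'\not\supseteq A)=\psi
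$$
for both arrays, with the same function $\psi$ of the lower blocks. So, when the blocks on any finite set of new units are generated in order of size, $Z$ and $\bar Z$ use the same kernels. By (α), their initial blocks $T_\emptyset$ have the same law. Hence $Z\sim Q$. $\square$

**Proof of Theorem 2.4.** Condition ii) implies i), because $(K,J)$ and $(K,J')$ are lists beyond $n$. Assume i), and put $r=2d-1$. By extending lists, Definition 2.2 also holds with shorter $J,J'$, and we keep the notation $\delta_n$ for that case.

*Step 1: the limit for $r$ units.* For continuous $f$ on $\mathbb S_r$, put $V_n=P_n^{(n+1,\dots,n+r)}f$. Then $|E(V_l\mid\mathcal G_n)-V_n|\le\delta_n(f)$ for $l\ge n$. Thus $(V_n)$ is a bounded martingale in the limit, in the sense of Mucci [21], and it converges a.s. For completeness, let $V$ be a weak $L^2$ limit point of $(V_l)$. Then $|E(V\mid\mathcal G_n)-V_n|\le\delta_n(f)$, while $E(V\mid\mathcal G_n)\to V$ a.s.

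Using a countable dense set of functions, we obtain a random probability measure $\nu$ on $\mathbb S_r$ such that, a.s., $\sup_{J>n}|P_n^Jf-\nu f|\to0$ for all continuous $f$ on $\mathbb S_r$. It is symmetric in the new units, and under it $T_\emptyset$ equals the realized $X$.

*Step 2: recent units add no information.* For $j\le d$ and continuous $R$ on $\mathbb S_j$, define the bounded random variable
$$
\rho(R)=\big\|E_\nu(R\mid\partial)\big\|_{L^1(\nu)}=\sup_g\big|\nu\big(R\cdot(g\circ\partial)\big)\big|,
$$
where $g$ ranges over continuous functions with $|g|\le1$. Let $h$ be continuous on $\mathbb S_{k+j}$ with $|h|\le1$. Suppose that $h$ does not depend on any entry involving all of the last $j$ new units. We claim that, for lists $K,J>n$ of lengths $k,j$ with $K<J$,
$$
\big|E\big(R(X[J])\,h(X[K,J])\mid\mathcal G_n\big)\big|\le\delta_n(Rh)+E(\rho(R)\mid\mathcal G_n).\tag{A2}
$$

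At the cost $\delta_n(Rh)$, replace $J$ by $J_l=(l+1,\dots,l+j)$, with $l$ large. The units of $K$ are among the old units of $X[J_l]$. Hence $h(X[K,J_l])=h_K(\partial X[J_l])$, for a continuous function $h_K$ that does not depend on $l$ and satisfies $|h_K|\le1$. By Step 1, the conditional expectation of the product given $\mathcal G_l$ converges a.s. to $\nu(R\cdot(h_K\circ\partial))$. This limit has modulus at most $\rho(R)$, so dominated convergence gives (A2).

The right side of (A2) does not depend on $K,J$, and it tends a.s. to $\rho(R)$. By separability, the exceptional null set can be chosen independently of $R$ and $h$.

*Step 3: the limit for any number of units.* Fix $\omega$ outside the null sets above and those of Definition 2.2. Take $n_l\to\infty$ and infinite increasing sequences $\bar J_l>n_l$. Let $Y$ have as its law a limit point of $P_{n_l}^{\bar J_l}(\omega)$.

We check the conditions of Lemma A2.1, with the marginal of $\nu(\omega)$ on $\mathbb S_d$. Condition a) follows from $\delta_n\to0$, and b) follows from Step 1. By Step 2,
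$$
\big|E\,R(Y[J])\,h(Y[K,J])\big|\le\rho(R)(\omega)
$$
for $K<J$ and continuous $R,h$ as above. Both sides are continuous in $R$ for the $L^1(\nu(\omega))$ norm. So the inequality extends to bounded measurable $R$, and this gives c).

Hence all such limit points coincide with one Aldous–Hoover law, which we call $\tilde F(\omega)$. It is measurable in $\omega$, being a limit of measurable maps. Every list is a permutation of an initial segment of an infinite increasing sequence, and $\tilde F(\omega)$ is permutation invariant. By compactness, (2.1) follows.

*Step 4: the remaining assertions.* Take expectations in (2.1) with $J=(n+1,\dots,n+k)$. The shifted arrays converge in distribution to the restriction of $E\tilde F$ to $\mathbb N^*$, which is exchangeable.

Under $\tilde F$ the block $T_\emptyset$ is constant, so the subarrays associated with disjoint lists are independent. Let $f$ be continuous on $\mathbb S_k$. By (2.1), uniformly over disjoint lists $J,J'>n$,
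$$
E\,f(X[J])f(X[J'])\to E(\tilde Ff)^2,\qquad E\,f(X[J])\,\tilde Ff\to E(\tilde Ff)^2.
$$
For the second limit we approximate $\tilde Ff$ in $L^1$ by $E(\tilde Ff\mid\mathcal G_n)$. Expanding the square gives $E(\hat F_Nf-\tilde Ff)^2\to0$. $\square$

**Proof of Theorem 2.5.** We keep the notation $\nu$ and $\rho$. Fix $j\le d$ and a continuous $R$ on $\mathbb S_j$ with $|R|\le1$, and write $R(A)=R(X[A])$. For a function $G$ on $[N]^j$, let
$$
\|G\|_N=\sup\Big|\operatorname{av}_{A\in[N]^j}G(A)\prod_ig_i(A)\Big|,
$$
where the supremum is over $g_i$ as in (A1).

*Step 1: an almost sure bound.* We show that
$$
\limsup_N\|R\|_N\le j\,\rho(R)^{1/2^j},\qquad\mathbb P\text{-a.s.}\tag{A3}
$$
By uniform approximation we may assume that $R$ involves only old units in $[m]$. Put $R_i(A)=R(A)\mathbf 1\{a_i<a_l\text{ for all }l\ne i\}$. Then $\|R\|_N\le\sum_i\|R_i\|_N+O(1/N)$. Since $\nu$ is symmetric, it is enough to prove that $\limsup_N\|R_1\|_N^{2^j}\le\rho(R)$.

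Let $p=j-1$. For $D=(D^0,D^1)\in\mathbb N^{2p}$ put
$$
F_{u,v}(D)=\prod_{\sigma\in\{0,1\}^p}R(u,D^\sigma)R(v,D^\sigma).
$$
By (A1),
$$
\|R_1\|_N^{2^j}\le\frac2{N^2}\sum_{u<v\le N}\ \frac1{N^{2p}}\sum_{D\in(v,N]^{2p}}F_{u,v}(D)+O(1/N).\tag{A4}
$$

Set $L=\lfloor\sqrt N\rfloor$ and $\gamma=2^{-d-1}$. In (A4), discard the terms with $v\le m$, with $v>N-(d+1)L$, or with a coordinate of $D$ at most $v+dL$. This changes the right side by $O(L/N)$.

Let $\xi_{u,v}$ be the average of $F_{u,v}$ over $(v+dL,\ v+(d+1)L]^{2p}$. Since $2p\le2d-1$, Lemma A1.3 applies with $v$ in place of $m$. It allows us to replace the average of $F_{u,v}$ over $(v+dL,N]^{2p}$ by $\xi_{u,v}$. So, up to an error of $L^1$ norm $O(N^{-\gamma})$, the right side of (A4) equals
$$
\frac2N\sum_v\zeta_v,\qquad\zeta_v=\frac{w_v}N\sum_{u<v}\xi_{u,v},
$$
where $m<v\le N-(d+1)L$ and the weights $w_v\in[0,1]$ are deterministic.

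Each $\zeta_v$ is bounded by one and is $\mathcal G_{v+(d+1)L}$-measurable. Hence the variables $\zeta_v-E(\zeta_v\mid\mathcal G_{v-1})$ are orthogonal when their indices differ by more than $(d+1)L$. Replacing every $\zeta_v$ by $E(\zeta_v\mid\mathcal G_{v-1})$ therefore costs $O(\sqrt{L/N})=O(N^{-\gamma})$ in $L^2$.

Now let $D>v$ be a list. Then $F_{u,v}(D)$ is a function of $X_{v-1}[v,D]$, and $(v,D)$ has length $2j-1\le2d-1$. By the c.i.d. property, in computing the conditional expectation given $\mathcal G_{v-1}$ we may rearrange these units so that the face $(v,D^0)$ comes last. Every other face misses one of its units. Inequality (A2) then applies, with $\delta_{v-1}=0$, and gives
$$
E(F_{u,v}(D)\mid\mathcal G_{v-1})\le E(\rho(R)\mid\mathcal G_{v-1}).
$$
Tuples $D$ with a repeated unit contribute $O(1/L)$ to $\xi_{u,v}$. Altogether,
$$
\|R_1\|_N^{2^j}\le\frac2{N^2}\sum_{v\le N}(v-1)\,E(\rho(R)\mid\mathcal G_{v-1})+\Delta_N,\qquad E|\Delta_N|=O(N^{-\gamma}).
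$$
The first term tends a.s. to $\rho(R)$. Along $N_q=q^{2/\gamma}$ we have $\sum_qE|\Delta_{N_q}|<\infty$, so $\Delta_{N_q}\to0$ a.s. Finally, for $N_q\le N\le N_{q+1}$,
$$
\|R_1\|_N\le\|R_1\|_{N_q}+O(N_{q+1}/N_q-1).
$$
This proves (A3). By separability it holds simultaneously for all $R$, outside one null set.

*Step 2: identification of the limit.* Fix $\omega$ outside that null set, and let $Z$ have as its law a limit point of $\hat F_N(\omega)$. We prove by induction on $j$ that the blocks $(T_A)_{|A|\le j}$ of $Z$ have the same joint law as under $\tilde F(\omega)$. For $j=0$, the block $T_\emptyset$ equals $X(\omega)$ under both.

Assume the statement for $j-1$, and let $A$ be a list of $j$ new units. Take a continuous $\varphi$ on $\mathbb S_j$ with $|\varphi|\le1/2$. Given $\epsilon>0$, choose a continuous $\psi$ with $|\psi|\le1/2$ such that $\psi\circ\partial$ is within $\epsilon$ of $E_\nu(\varphi\mid\partial)$ in $L^1(\nu)$. Then $R=\varphi-\psi\circ\partial$ satisfies $\rho(R)\le\epsilon$.

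Let $g_i$ be continuous functions of $Z[M,A\setminus a_i]$ with $|g_i|\le1$, where $M$ is a finite list disjoint from $A$. Conditioning on the units sampled for $M$ shows that $|\hat F_N(R\prod_ig_i)|\le\|R\|_N$. By (A3),
$$
\Big|E\,R(Z[A])\prod_ig_i\Big|\le j\,\epsilon^{1/2^j}.
$$
By the induction hypothesis, $\partial Z[A]$ has the same law as under $\nu$. So $\psi\circ\partial$ can be replaced by $E_\nu(\varphi\mid\partial)$ at a cost $\epsilon$. Letting $\epsilon\to0$, we find that the conditional law of $T_A$ given $(T_{A'})_{A'\not\supseteq A}$ is the kernel $\kappa_j$ of $\tilde F(\omega)$. This completes the induction, and $j=d$ gives $Z\sim\tilde F(\omega)$.

*Polish spaces.* Embed $\mathbb X$ as a Borel subspace of a compact metric space, and apply the result there. By the c.i.d. property, the marginal of $E\tilde F$ on $[m]$ and $d$ new units is the law of $X_m[m+1,\dots,m+d]$. So $\tilde F$ is a.s. concentrated on $\mathbb X$-valued arrays, and the weak convergence takes place on that subspace. $\square$

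**Proof of Corollary 2.7.** Theorem 2.5 applies, and it remains to identify $\tilde F$. Let $f$ be bounded and continuous on $\mathbb S_k$, involving only old units in $[m]$. Condition on the latent variables whose indices all lie in $[m]$. Then the variables $f(X[J])$, for disjoint lists $J>m$, are i.i.d. Their mean is the conditional expectation of $f(Z)$ given the latent variables of all the old units. Hence $\hat F_Nf$ converges in $L^2$ to this conditional expectation. The argument is the same for both codings. $\square$

**Proof of Theorem 2.8.** Clearly i) implies iii). Under iii), the quantities $\varepsilon_n$ of Section 4 vanish for $r=2d-1$, because the lists in their definition lie in $\{n+1,\dots,n+2d\}$. So ii) follows from Proposition 4.1, which is proved independently in Section A4. Under ii), the shifted arrays all have the law of $X$, and by Theorem 2.5 they converge in distribution to an exchangeable array. This gives i). $\square$

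**Proof of Corollary 2.9.** The conditions are clearly necessary. For sufficiency, label each $a\in\mathbb N$ as "row" or "column" by fair coin tosses independent of $X$. Define an array $X'$ as follows. The entry $X'_{a,a}$ is the label of $a$. If $a$ is the $i$th unit labelled "row" and $b$ is the $j$th unit labelled "column", then $X'_{a,b}=X_{i,j}$. All other entries equal a fixed extra symbol.

By i), $X'$ is stationary. Let $J>n$ be a list of length three. By ii), the law of $X'_n[J]$ given all the labels depends only on the labels of $1,\dots,n$ and of $J$. These labels are i.i.d., so $X'$ is c.i.d. of order three in its natural filtration. By Theorem 2.8 it is exchangeable.

Condition on the event that the first $N$ units are rows and the next $N$ are columns. This event is independent of $X$. It follows that the law of the $N\times N$ corner of $X$ is invariant under separate permutations of rows and columns. $\square$

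### A3. Proofs for Section 3

We need exchangeable arrays that look i.i.d. on small sets of units. Hypergraphs with this kind of property go back to Chung and Graham [6]; we give a direct construction.

**Lemma A3.1.** *For every $p\ge1$ there is an exchangeable family $\xi=(\xi_S)$ of signs, indexed by the $p$-subsets of $\mathbb N$, with two properties. On any $2p-1$ units its entries are i.i.d. fair signs. On $2p$ distinct units, $\theta_p\equiv E\prod_\sigma\xi_{A^\sigma}>0$.*

*Proof.* Give the units i.i.d. uniform colours in $[p]$, and give the $(p-1)$-subsets $B$ i.i.d. fair signs $s_B$. If $S$ contains all $p$ colours, let $\xi_S$ be the product of the $s_B$ over the $(p-1)$-subsets $B$ of $S$. Otherwise let $\xi_S$ be a fresh fair sign.

Condition on the colours. Among $2p-1$ units, some colour occurs at most once. If it does not occur, all the signs are fresh. If it occurs only at $u$, every $S$ with all the colours contains $u$, and $s_{S\setminus u}$ appears in no other entry on these units. In both cases the entries are i.i.d. and fair.

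Given the colours, the product over the faces is a monomial in independent fair signs, so its mean is zero or one. Suppose that $a_i^0$ and $a_i^1$ both have colour $i$, for every $i$. Then each $s_B$ that appears does so twice, and the product equals one. This event has positive probability. $\square$

In the examples below, entries with a repeated index equal $1$, the other entries depend only on the set $S$ of their indices, and the filtration is the natural one.

**Proof of Theorem 3.2.** Fix $\mathcal D\subseteq\mathbb N$. Let $\xi^a$, $a\in\mathbb N$, be independent families indexed by the $(d-1)$-subsets of $(a,\infty)$. For $a\in\mathcal D$ take the family of Lemma A3.1 with $p=d-1$, and for $a\notin\mathcal D$ take i.i.d. fair signs. Put
$$
X_S=\xi^a_{S\setminus a},\qquad a=\min S.
$$

Let $J>n$ be a list of length $2d-2$. The entries of $X_n[J]$ whose smallest index is at most $n$ come from $\xi^1,\dots,\xi^n$. By exchangeability of these families, their joint law does not depend on $J$. Each $\xi^a$ with $a\in J$ is seen on at most $2d-3=2p-1$ units. So the remaining entries are i.i.d. fair signs, independent of the former. Hence $X$ is c.i.d. of order $2d-2$.

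For a list $(a,D^0,D^1)$ of length $2d-1$, let $f$ be the product of the entries indexed by $\{a\}\cup D^\sigma$, $\sigma\in\{0,1\}^{d-1}$. If $a$ is the smallest unit, the mean of $f$ is $\theta_{d-1}\mathbf 1\{a\in\mathcal D\}$. If another unit $u$ is the smallest, the factors containing $u$ involve $\xi^u$ on $2d-3$ units and are independent of the other factors. The mean is then zero.

For $\mathcal D=\mathbb N$ the array is stationary, and these means show that it is not exchangeable. This proves i).

For ii), take $\mathcal D=\bigcup_i((2i)!,(2i+1)!]$. The mean of $P_n^{(n+1,\dots,n+2d-1)}f$ takes each of the values $0$ and $\theta_{d-1}$ infinitely often. The mean of $\hat F_nf$ has the limit points $0$ and $\theta_{d-1}/(2d-1)$. Since $f$ is bounded, continuous and involves only new units, ii) follows. $\square$

**Proof of Theorem 3.3.** i) By linearity we may take $f$ to be the indicator of one configuration on $[m]$ and $k$ new units. Then $F(D)=f(X[D])$ has the form required in Lemma A1.3, with $p=d$.

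Split $[n]$ into the intervals $(n2^{-s-1},n2^{-s}]$, $s\ge0$. Consider a product of $k$ nonempty such intervals, in which the largest index is $s$. Put $L=\lfloor n2^{-s}/(4(d+m+1))\rfloor$. If $L\ge1$, every factor has at least $L$ elements and lies beyond $m+dL$. Apply Lemma A1.3 with all the $B_i'$ equal to $(m+dL,M]$, and let $M\to\infty$. By Theorem 2.5, the average of $F$ over the product is within $O((n2^{-s})^{-2^{-d}})$ of $\tilde Ff$ in $L^1$. This bound is trivial if $L=0$.

The products with largest index $s$ cover a fraction at most $k2^{-s}$ of $[n]^k$. Summing over $s$ gives $O(n^{-2^{-d}})$.

ii) Fix $N$, and take $\xi$ from Lemma A3.1 with $p=d$. Let $X_S=\xi_S$ if $\min S>N$, and let the other entries be independent fair signs. If $n<N$, the entries of $X_n[J]$ are i.i.d. fair signs for every list $J>n$ of length $2d-1$. If $n\ge N$, the law of $X$ is invariant under permutations of the units beyond $n$. So $X$ is c.i.d. of order $2d-1$.

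Let $f$ be the product of the entries over the $2^d$ faces formed from $2d$ new units. Then $E\hat F_Nf=O(1/N)$, whereas $E\tilde Ff=\theta_d$ by (2.1). Hence $E|\hat F_Nf-\tilde Ff|\ge\theta_d-O(1/N)$. $\square$

### A4. Proofs for Section 4

**Proof of Proposition 4.1.** If $X$ is c.i.d. of order $r$, then $\varepsilon_n=0$ by definition. In general, put $\tau_n=E(\sum_{l\ge n}\varepsilon_l\mid\mathcal G_n)$. We claim that, for every increasing list $J>n$ of length $k\le r$,
$$
\big\|q_n^J-q_n^{(n+1,\dots,n+k)}\big\|_{TV}\le\tau_n.
$$
This is trivial for the empty list. We use induction on $\max J-n$, conditioning on $\mathcal G_{n+1}$. If $n+1\in J$, apply the claim at time $n+1$ to the list $J$ without its first unit. Otherwise, apply it at time $n+1$ to $J$ itself. This replaces $J$ by $(n+2,\dots,n+k+1)$, and one more shift costs $\varepsilon_n$. Since $\varepsilon_n+E(\tau_{n+1}\mid\mathcal G_n)=\tau_n$, the claim follows.

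A permutation costs at most a further $\varepsilon_n\le\tau_n$. Hence $\|q_n^J-q_n^{J'}\|_{TV}\le4\tau_n$ for all lists $J,J'>n$ of length $r$. This proves the first assertion.

If $\sum_nE\varepsilon_n<\infty$, then $(\tau_n)$ is a nonnegative supermartingale with $E\tau_n\to0$, so $\tau_n\to0$ a.s. Let $f$ be continuous and involve only old units in $[n]$. Conditioning at the last unit of $K$ and using the supermartingale property gives $\delta_n(f)\le8\|f\|_\infty\tau_n$. Local functions are dense, so Definition 2.2 holds. $\square$
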